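# A generic trichotomy for equilibrium policies in time-inconsistent recursive control with finitely many volatility levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study existence and uniqueness of the equilibrium policies of Mastrogiacomo and Tarsia. These are feedback maps tested against spike variations that leave the later control process unchanged. The state is a scalar nondegenerate diffusion, and the data are smooth and periodic in the state.

Suppose that there are finitely many actions, with distinct volatilities. Fix any horizon and any smooth Lipschitz aggregator, and let the cost depend on the initial time. We prove that, outside a meagre and Haar null set of costs, there is either no periodic equilibrium policy, or a single one which is constant, or a continuum. If the terminal Hamiltonian switches action transversally, the continuum occurs on short horizons. It occurs on every horizon near a time-consistent problem with this property.

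For a driftless state with additive cost and volatility controlled over any compact set, we also characterize exponential discounting. It is the only smooth discounting under which an equilibrium policy, with a weakly solved state equation, exists for every smooth periodic cost.

**Keywords:** Equilibrium policy, generic non-uniqueness, maximum principle, recursive stochastic control, time-inconsistency.

**MSC 2020:** 35K10, 60H30, 91A23, 93E20.

## Introduction

In this paper we ask how many equilibrium policies a time-inconsistent recursive control problem has. Since Strotz (1955), an agent whose preferences change with time has been modelled as a game among successive selves. To predict behaviour, this game should have an equilibrium, and not too many.

Mastrogiacomo and Tarsia (2023), building on Ekeland and Pirvu (2008) and Hu (2017), characterize equilibrium policies through a second-order Hamiltonian. Its purpose is to handle controlled volatility without convexity of the control domain. They establish existence in a portfolio example and leave general existence and the selection of an equilibrium open. We address existence and uniqueness in the basic non-convex situation, a choice among finitely many volatility levels. For generic costs, an equilibrium that changes action turns out never to be unique. By comparison, a generic finite game has a finite odd number of equilibria (Harsanyi, 1973).

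Our approach rests on one quantity. Write the first and second adjoint processes as functions $p$ and $P$ of the state, and call $P-p_x$ the *gap*. A positive gap penalizes every change of volatility, so that two actions can both be in equilibrium on an open set. A negative gap rewards such a change, so that the volatility cannot switch at all. The main step shows that, for every state-dependent policy, some perturbation of the cost raises $P$ for the earlier selves and barely moves anything else. This is proved by duality and Harnack's inequality, and needs no regularity of the policy.

Deviations that leave the later control process unchanged also define the open-loop equilibria of Hu, Jin and Zhou (2012, 2017), who prove existence and uniqueness in scalar linear-quadratic models. General characterizations are due to Djehiche and Huang (2016) and Hamaguchi (2021a). For uncontrolled volatility, Hamaguchi (2021b) solves the resulting system in small time, and Nguwi and Privault (2021) construct relaxed equilibria. Ni et al. (2018) give a discrete-time linear-quadratic example of non-existence.

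When the later selves react to a deviation, one is led instead to an equilibrium HJB equation (Wei, Yong and Yu, 2017). For additive costs, Lü, Ma and Wang (2026) prove its global well-posedness with controlled volatility, assuming a unique Lipschitz minimizer of the Hamiltonian.

In time-consistent control, it is classical that the gap of an optimal control is nonnegative (Yong and Zhou, 1999, Chap. 5; Nie, Shi and Wu, 2017). Individual non-optimal solutions of the maximum principle of Peng (1990) are also known (Zhang and Zhang, 2015). We know of no earlier generic description of the equilibrium set.

Our contributions are the following. Throughout, the state is scalar and nondegenerate, and the data are smooth and periodic in the state. The first three items assume finitely many actions with distinct volatilities.

- For generic costs, there is no periodic equilibrium policy, a single constant one, or a continuum (Theorem 1).
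- A transversal switch of the terminal Hamiltonian produces a continuum on short horizons (Theorem 2).
- Near a time-consistent problem with such a switch, there is a continuum on every horizon. The time-consistent problem itself has a continuum of strictly suboptimal equilibria (Theorem 3).
- For driftless volatility control with additive cost, every smooth non-exponential discount function admits a cost with no equilibrium policy (Theorem 4).

Section 1 fixes the notation and Section 2 states the problem. Section 3 collects estimates and a maximum principle for discontinuous policies, whose technical part is in Appendix A. Section 4 proves the trichotomy, and Section 5 the existence results. Section 6 treats discounting, and Section 7 lists open questions.

## 1. Notation

Fix $T>0$ and put $\mathbb T=\mathbb R/2\pi\mathbb Z$.

- *Periodic* means $2\pi$-periodic in the state $x$.
- *Smooth* means infinitely differentiable in every variable except the action $u$, with jointly continuous derivatives.
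- $\|\cdot\|$ is the supremum norm. The space $W^{1,2}_2$ consists of the functions $z(s,x)$ with $z,z_s,z_x,z_{xx}\in L^2$.
- A subset of a separable Banach space is *negligible* if it is both meagre and Haar null in the sense of Christensen (1972). Countable unions of negligible sets are negligible.

**Remark 1.** Let $N$ belong to the $\sigma$-algebra generated by the analytic sets. Suppose that every translate of some finite-dimensional subspace meets $N$ in a relatively meagre, Lebesgue null set. Then $N$ is negligible. Indeed, $N$ is universally measurable and has the Baire property, so the definition of Haar null sets and the Kuratowski–Ulam theorem apply (Kechris, 1995).

## 2. Problem formulation

**Assumption 1.** The control domain $U\subset\mathbb R^n$ is compact. The real functions $b(s,x,u)$, $\sigma(s,x,u)$ and $g(s,x,u,y,z;t)$, with $s,t\in[0,T]$, are smooth and periodic. Moreover, $\sigma>0$, and $g_y,g_z$ are bounded.

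This assumption is always in force. We write $a=\sigma^2/2$.

**Definition 1 (Cost).** A *cost* is a pair $c=(\ell,h)$ of periodic functions $\ell(s,x,u;t)$ and $h(x;t)$ whose derivatives in $(s,x,t)$ up to order six are jointly continuous. The costs form a separable Banach space $\mathscr C$. We put $f=\ell+g$.

Any higher order would serve equally well. For an initial pair $(t,x)$ and a progressively measurable $U$-valued control $u(\cdot)$, consider

$$
\begin{cases}
dX=b(s,X,u)\,ds+\sigma(s,X,u)\,dW, & X(t)=x,\\
dY=-f(s,X,u,Y,Z;t)\,ds+Z\,dW, & Y(T)=h(X(T);t),
\end{cases}\tag{1}
$$

and set $J(u(\cdot);t,x)=Y(t)$.

**Definition 2 (Policy).** A *policy* is a Borel map $\Pi:[0,T]\times\mathbb R\to U$. It is *strongly solvable* if the state equation with $u=\Pi(s,X)$ has a pathwise unique strong solution from every initial pair. A periodic policy is a *step policy* if, for each $t_0<T$, it is constant on the rectangles of some finite grid in $[0,t_0]\times\mathbb T$.

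**Remark 2.** We use the following classical facts.

- For every policy and initial pair, the closed-loop equation has a weak solution $(\bar X,W)$, unique in law (Stroock and Varadhan, 1979, Exercise 7.3.3). We work in the augmented filtration of $\bar X$. There $W$ has the martingale representation property (Jacod and Yor, 1977), so (1) is well posed.
- Itô's formula along $\bar X$ holds for functions in $W^{1,2}_{2,\rm loc}$. Moreover, for Borel sets $A$,

$$
\mathbf E\int_t^{t+\varepsilon}\mathbf 1_A(s,\bar X(s))\,ds\le C\varepsilon^{1/4}|A|^{1/2}\tag{2}
$$

  (Krylov, 1980, Chap. 2). We therefore identify policies that agree almost everywhere.
- Step policies are strongly solvable, by the Nakao–Le Gall theorem (Le Gall, 1983) applied on each time interval of the grid. Concatenation in time preserves strong solvability.

**Definition 3 (Equilibrium policy).** Put $\bar u(s)=\Pi(s,\bar X(s))$. Given a control $u(\cdot)$, let $\bar u^\varepsilon$ equal $u$ on $[t,t+\varepsilon]$ and the process $\bar u$ afterwards. We call $\Pi$ an *equilibrium policy* if, for every $t<T$, $x$ and $u(\cdot)$,

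$$
\liminf_{\varepsilon\downarrow0}\frac{J(\bar u^\varepsilon;t,x)-J(\bar u;t,x)}{\varepsilon}\ge0.
$$

For strongly solvable policies, this is the definition of Mastrogiacomo and Tarsia (2023). Sections 4 and 5 also use the following condition.

**Assumption 2.** The set $U$ is finite, with at least two elements, and $\sigma(s,x,u)\ne\sigma(s,x,v)$ whenever $u\ne v$.

**Problem 1.** Determine how many equilibrium policies there are.

## 3. Some preliminary results

In one space dimension, gradient estimates need no continuity of the coefficients. This will give bounds that are uniform over all policies.

**Lemma 1.** *Let $L=\partial_s+\alpha\partial_{xx}+\beta\partial_x+\gamma$ have Borel coefficients with $K^{-1}\le\alpha\le K$ and $|\beta|,|\gamma|\le K$. For bounded $F$ and $\phi\in C_b^2$, the problem $Lz+F=0$, $z(T)=\phi$, has a unique bounded solution in $W^{1,2}_{2,\rm loc}$. The following statements hold, with constants and exponents depending only on $K$, $T$ and the indicated subscripts.*

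1. *The functions $z$ and $z_x$ have Hölder norms at most $C(\|\phi\|_{C^2}+\|F\|)$. If $\phi=0$, then $|z|\le C\tau\|F\|$ and $|z_x|\le C\sqrt\tau\|F\|$ on $[T-\tau,T]$.*
2. *$\|z_x(s,\cdot)\|\le C_\varepsilon\sup_{[s,s+\varepsilon]\times\mathbb R}(|z|+|F|)$.*
3. *If $F,\phi\ge0$, then $z\ge0$. For $s<T$ we then have $z(s,\cdot)>0$, unless $\phi=0$ and $F=0$ a.e. after time $s$.*
4. *If the coefficients and $F$ converge locally in measure with uniform bounds, then $z$ and $z_x$ converge locally uniformly.*
5. *In the periodic case with $\phi=0$, one may take $F\in L^2$, and $\|z\|+\|z\|_{W^{1,2}_2}\le C\|F\|_{L^2}$.*

These results are classical; see Kruzhkov (1967), Ladyzhenskaya et al. (1968, Chap. III) and Krylov (1987). We recall the reasons. Multiplication by $z_{xx}$ gives the $W^{1,2}_2$ estimate. The derivative $z_x$ solves an equation in divergence form, so the De Giorgi–Nash estimates and scaling give 1 and 2. Statement 3 is the strong maximum principle, and 4 follows from compactness and uniqueness.

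We also need a consequence of Harnack's inequality (Aronson and Serrin, 1967).

**Lemma 2.** *With coefficients as above, let $\nu\ge0$, with $\nu,\nu_x\in L^2$, be a weak solution of $\nu_s=(\alpha\nu_x+\beta\nu)_x+\gamma\nu$ on $(t,T)\times\mathbb T$. Then $\nu$ is continuous. If it is positive at one point, it is positive everywhere at all later times.*

Fix a cost and a policy $\Pi$. In the next definition, $a,b,\sigma$ and their partial derivatives are evaluated at $(s,x,\Pi(s,x))$. The function $f$ and its partial derivatives are evaluated at $(s,x,\Pi,V,\sigma V_x;t)$, and $\mathrm D^2f$ is its Hessian in $(x,y,z)$.

**Definition 4 (Adjoint fields).** For $j=0,1,2$, put

$$
L_j=\partial_s+a\partial_{xx}+(b+\sigma f_z+j\sigma\sigma_x)\partial_x+f_y+j(b_x+\sigma_xf_z)+\tfrac{j(j-1)}2\sigma_x^2 .
$$

The *fields* $V,p,P$, which are functions of $(s,x;t)$, solve successively

$$
\begin{aligned}
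&V_s+aV_{xx}+bV_x+f=0, && V(T)=h,\\
&L_1p+f_x=0, && p(T)=h_x,\\
&L_2P+b_{xx}p+\sigma_{xx}(f_zp+\sigma p_x)+\mathbf w\,\mathrm D^2f\,\mathbf w^{\mathsf T}=0, && P(T)=h_{xx},
\end{aligned}\tag{3}
$$

where $\mathbf w=(1,p,\sigma_xp+\sigma p_x)$.

The last two equations are the Markovian form of the adjoint equations of Hu (2017).

**Definition 5 (Stable action).** For $u,v\in U$, write $\sigma_u=\sigma(t,x,u)$ and $\delta\sigma=\sigma_u-\sigma_v$, and similarly for $a$ and $b$. With the fields evaluated at $(t,x;t)$, set

$$
\begin{aligned}
\Delta(t,x;u,v)={}&p\,\delta b+\sigma_vp_x\,\delta\sigma+\tfrac12P(\delta\sigma)^2\\
&+f(t,x,u,V,\sigma_vV_x+p\,\delta\sigma;t)-f(t,x,v,V,\sigma_vV_x;t).
\end{aligned}\tag{4}
$$

The action $v$ is *stable at* $(t,x)$ if $\Delta(t,x;u,v)\ge0$ for all $u$.

Thus $\Delta$ is the increment of the second-order Hamiltonian. We write $\Delta^c$ to display the cost. The function $\Delta^c(t,\cdot)$ depends only on $c(\cdot\,;t)$ and on the policy after time $t$.

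If $p=V_x$, or if $f$ does not depend on $z$, then

$$
\Delta(t,x;u,v)=\Phi(t,x,u)-\Phi(t,x,v)+\tfrac12D(t,x)(\delta\sigma)^2,\tag{5}
$$

where

$$
\Phi(t,x,u)=a_up_x+b_up+f(t,x,u,V,\sigma_up;t),\qquad D=P-p_x .
$$

We call $D$ the *gap*.

When $U$ is finite, the distance between two periodic policies is the measure of the subset of $[0,T]\times\mathbb T$ on which they differ. This makes the periodic policies a Polish space.

**Lemma 3.**

1. *For $c$ in a bounded set, the fields and their $x$-derivatives are bounded, Hölder continuous in $(s,x)$, and Lipschitz in $(t,c)$, uniformly in $\Pi$. The Hölder exponent does not depend on $c$.*
2. *For fixed $c$ and $\Pi$, we have $\Delta^{c+e}=\Delta^c+\dot\Delta[e]+O(\|e\|_{\mathscr C}^2)$ uniformly as $e\to0$, with $\dot\Delta$ bounded and linear in $e$.*
3. *For finite $U$ and periodic policies, $(c,\Pi)\mapsto\Delta$ is continuous in the supremum norm, and the strongly solvable policies form a Borel set.*

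*Proof.* By Lemma 1.1, Picard iteration on consecutive short time intervals solves the first equation in (3) uniquely. Write $f$ as its value at $y=z=0$ plus bounded multiples of $V$ and $V_x$. Lemma 1.1 then bounds $V$, and afterwards $p$ and $P$. The bounds on the coefficients of $L_j$ do not involve $c$.

The differences of the fields for two values of $(t,c)$ solve linear equations whose data are of the size of the increment. This gives 1. The remainders after linearizing in $c$ solve linear equations with sources $O(\|e\|_{\mathscr C}^2)$, which gives 2.

Let $\Pi_n\to\Pi$. By 1, along a subsequence the fields and their $x$-derivatives converge uniformly. By Lemma 1.4, the limits solve (3) for $\Pi$. Uniqueness gives the continuity in 3.

Finally, the law of $(\bar X,W)$ is continuous in $(t,x,\Pi)$, by tightness, (2) and uniqueness in law. Hence

$$
I(t,x,\Pi)=\inf_G\mathbf E\big[1\wedge\|\bar X-G(W)\|\big]
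$$

is upper semicontinuous, where $G$ ranges over continuous maps of path space. It vanishes exactly when $\bar X$ is a function of $W$. Since the joint law is unique, strong solvability means $I(\cdot,\cdot,\Pi)\equiv0$. By compactness of $[0,T]\times\mathbb T$, each set $\{\Pi: I(\cdot,\cdot,\Pi)<1/n\text{ everywhere}\}$ is open. ∎

The next lemma is a version of the expansion of Hu (2017). It is proved in Appendix A.

**Lemma 4.** *For every policy, initial pair and control $u(\cdot)$,*

$$
J(\bar u^\varepsilon;t,x)-J(\bar u;t,x)=\mathbf E\int_t^{t+\varepsilon}\Delta\big(s,\bar X(s);u(s),\bar u(s)\big)\,ds+O(\varepsilon^{3/2}).
$$

For discontinuous policies, the maximum principle of Mastrogiacomo and Tarsia takes the following almost-everywhere form.

**Proposition 1 (Maximum principle).** *A policy $\Pi$ is an equilibrium policy if and only if $\Pi(t,x)$ is stable at $(t,x)$ for a.e. $(t,x)$.*

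*Proof.* Sufficiency follows from Lemma 4 and (2).

If the condition fails, there are $u\in U$, $\eta>0$ and a set $A$ of positive measure on which $\Delta(\cdot\,;u,\Pi)\le-\eta$. Start from a point $(t,x)$ of parabolic density one of $A$. For fixed $R$, the part of $[t,t+\varepsilon]\times[x-R\sqrt\varepsilon,x+R\sqrt\varepsilon]$ outside $A$ has measure $o(\varepsilon^{3/2})$. By (2), the expected time spent there is $o(\varepsilon)$.

The probability of leaving this rectangle through its sides is at most $C/R^2$. Letting $R\to\infty$, the expected time spent in $A$ during $[t,t+\varepsilon]$ is $\varepsilon-o(\varepsilon)$. By Lemma 4, the constant deviation $u$ violates Definition 3. ∎

**Remark 3.** For an equilibrium policy, continuity of $\Delta$ shows that some action is stable at *every* point. If $U$ is finite, each action $v$ is stable on the whole closed support of $\mathbf 1_{\{\Pi=v\}}$.

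## 4. The trichotomy

Assumption 2 is in force in this section and the next, and all policies in them are periodic.

We call $\Pi$ *strict up to* $t_0\in(0,T)$ if, for some $m>0$, we have $\Delta(t,x;u,\Pi(t,x))\ge m$ for a.e. $(t,x)\in[0,t_0]\times\mathbb T$ and all $u\ne\Pi(t,x)$. In that case we consider the relatively open sets

$$
O_v=\big\{(t,x)\in[0,t_0]\times\mathbb T:\ \Delta(t,x;u,v)>m/2\ \text{ for all }u\neq v\big\}.
$$

A policy is *compatible* if, before time $t_0$, it uses each action $v$ only inside $O_v$.

**Lemma 5.** *Let $\Pi$ be strict up to $t_0$ for the cost $c$.*

1. *If $(c',\Pi')$ is close enough to $(c,\Pi)$ and $\Pi'$ is compatible, then $\Pi'$ satisfies the condition of Proposition 1 for $c'$ before time $t_0$.*
2. *If $\Pi$ is not constant on $[0,t_0]\times\mathbb T$, then every neighbourhood of $\Pi$ contains a continuum of compatible policies that are step functions before $t_0$ and equal $\Pi$ afterwards.*

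*In particular, if $\Pi$ is an equilibrium policy as in 2, there is a continuum of equilibrium policies. They can be taken strongly solvable if $\Pi$ is.*

*Proof.* Statement 1 follows from Lemma 3.3.

Let $E_v$ be the closed support of the restriction of $\mathbf 1_{\{\Pi=v\}}$ to $[0,t_0]\times\mathbb T$. It is a compact subset of $O_v$. On each cell of a uniform grid, choose an action that $\Pi$ uses most on that cell. As the mesh tends to zero, these step functions converge to $\Pi$ in measure. They are eventually compatible, because a cell assigned to $v$ meets $E_v$.

The sets $E_v$ cover a connected space, and at least two are nonempty. Hence $O_u\cap O_v\ne\emptyset$ for some $u\ne v$. On a small rectangle in this intersection we may assign $u$ and $v$ at will, which proves 2. The last assertion follows because stability after $t_0$ is unaffected. ∎

The key step is that strictness can always be produced by perturbing the cost.

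**Lemma 6.** *Let $c\in\mathscr C$ and $0<t_1<t_2<T$. Suppose that $\Pi(s,\cdot)$ is not a.e. constant for a set of $s\in(t_2,T)$ of positive measure. Then there is $e\in\mathscr C$ such that*

$$
\dot\Delta[e](t,x;u,v)>0\qquad\text{for all }t\le t_1,\ x\in\mathbb T,\ u\ne v .
$$

*Proof.* It suffices to treat one fixed $t\le t_1$. Indeed, the inequality then persists for nearby $t$. Since $\dot\Delta[e](t,\cdot)$ is linear in $e(\cdot\,;t)$, finitely many perturbations can be glued by a partition of unity in $t$.

*Step 1: linearization.* Take $e=(\lambda,0)$, with $\lambda(s,x,u)$ smooth and compactly supported in $t_2<s<T$. Linearizing (3) gives

$$
L_0\dot V+F_0=0,\qquad L_1\dot p+R_1+F_1=0,\qquad L_2\dot P+R_2+F_2=0,\tag{6}
$$

with zero terminal values and

$$
(F_0,F_1,F_2)=(\lambda,\lambda_x,\lambda_{xx})\big(s,x,\Pi(s,x)\big).\tag{7}
$$

Here $R_1$ is a linear combination of $\dot V,\dot V_x$, and $R_2$ is one of $\dot V,\dot V_x,\dot p,\dot p_x$, both with bounded coefficients.

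Now allow arbitrary $F_j\in L^2((t_2,T)\times\mathbb T)$ in (6), extended by zero, and put

$$
\mathcal T(F_0,F_1,F_2)=(\dot V,\dot p,\dot P)(t,\cdot)\in C^1(\mathbb T)\times C^1(\mathbb T)\times C(\mathbb T).
$$

This operator is bounded. Lemma 1.5, applied successively, bounds the three solutions in $W^{1,2}_2$ and in the supremum norm. As the $F_j$ vanish before $t_2$, Lemma 1.2 bounds $\dot V_x$ up to time $(t_1+t_2)/2$, and then $\dot p_x$ up to time $t_1$.

Consider the open convex cone

$$
\mathcal K=\big\{(z_0,z_1,z_2):\ \min z_2>C_1(\|z_0\|_{C^1}+\|z_1\|_{C^1})\big\}.
$$

In (4), the coefficient $\frac12(\delta\sigma)^2$ of $P$ is bounded away from zero for $u\neq v$, and $\lambda$ vanishes at time $t$. So, for $C_1$ large, it is enough to find sources of the form (7) whose image lies in $\mathcal K$.

*Step 2: duality.* Suppose there are none. By the Hahn–Banach theorem, some continuous functional $\Lambda$ is positive on $\mathcal K$ and vanishes on the images of all sources (7). Write

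$$
\Lambda\mathcal T(F_0,F_1,F_2)=\iint(\nu_0F_0+\nu_1F_1+\nu F_2)\,dx\,ds,\qquad \nu_0,\nu_1,\nu\in L^2 .
$$

Take $F_0=F_1=0$, so that $\dot V=\dot p=0$. If $F_2\ge0$ is bounded and nonzero, Lemma 1.3 shows that its image lies in $\mathcal K$. Hence $\nu>0$ almost everywhere.

If instead $F_2=-L_2\varphi$ with $\varphi\in C_c^\infty((t_2,T)\times\mathbb T)$, then $\dot P=\varphi$ vanishes at time $t$. Hence

$$
\iint\nu\,L_2\varphi\,dx\,ds=0.\tag{8}
$$

*Step 3: regularity of $\nu$.* For $u\in U$, put $\nu^u=\mathbf 1_{\{\Pi=u\}}\nu$. Let $\lambda$ equal $\varphi$ for the action $u$ and zero for the others. Then

$$
\iint\nu^u\varphi_{xx}=-\iint\mathbf 1_{\{\Pi=u\}}(\nu_0\varphi+\nu_1\varphi_x).
$$

Expanding in Fourier series in $x$ shows that $\nu^u_x\in L^2$. Thus $\nu_x=\sum_u\nu_x^u\in L^2$.

The derivative of a Sobolev function vanishes a.e. on its zero set, so $\nu^u_x=\mathbf 1_{\{\Pi=u\}}\nu_x$. Although $a$ jumps with the policy, we therefore have

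$$
(a\nu)_x=\sum_u\big(a(\cdot,u)\nu^u\big)_x=a\nu_x+a_x\nu .
$$

Let $\beta,\gamma$ be the lower-order coefficients of $L_2$. Equation (8) becomes

$$
\nu_s=\big(a\nu_x+(a_x-\beta)\nu\big)_x+\gamma\nu .
$$

Since $\nu>0$ a.e., Lemma 2 shows that $\nu$ is continuous and everywhere positive.

For a.e. $s\in(t_2,T)$, the function $\mathbf 1_{\{\Pi=u\}}(s,\cdot)=\nu^u/\nu$ thus has a continuous version, and so is constant. This holds for every $u$, contrary to the hypothesis. ∎

We can now prove the main result.

**Theorem 1 (Trichotomy).** *Under Assumptions 1 and 2, there is a negligible set $\mathscr N\subset\mathscr C$ such that, for each $c\notin\mathscr N$, exactly one of the following holds.*

- **(a)** *There is no periodic equilibrium policy.*
- **(b)** *There is exactly one periodic equilibrium policy, and it is constant.*
- **(c)** *There is a continuum of periodic equilibrium policies.*

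*The same statement holds if only strongly solvable periodic policies are counted.*

*Proof.* Fix either class of policies. By Lemma 3.3 and Proposition 1, the pairs $(c,\Pi)$ such that $\Pi$ belongs to the class and is an equilibrium for $c$ form a Borel set.

Let $\mathscr G$ be the set of costs that have an equilibrium which, for some rational $t_0$, is strict up to $t_0$ and not constant on $[0,t_0]\times\mathbb T$. As the projection of a Borel set, $\mathscr G$ is analytic. By Lemma 5, alternative (c) holds on $\mathscr G$.

*Step 1: equilibria that depend on the state.* Take a rational $t_1\in(0,T)$, an integer $n\geq1$, and $e$ in a fixed countable dense subset of $\mathscr C$. Let $\mathscr A=\mathscr A(t_1,n,e)$ be the analytic set of costs $c$ having an equilibrium $\Pi$ which is not constant on $[0,t_1]\times\mathbb T$ and satisfies

$$
\Delta^{c+\eta e}(t,x;u,v)\ge\Delta^c(t,x;u,v)+\eta/n\qquad(0\le\eta\le1/n,\ t\le t_1,\ u\ne v).\tag{9}
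$$

Choose a smooth $\chi(t)$ with $0<\chi\le1$ on $[0,t_1)$ and $\chi=0$ afterwards. At time $t$, the cost $c+\eta\chi e$ has the same $\Delta$ as $c+\eta'e$, where $\eta'=\eta\chi(t)$. Let $c\in\mathscr A$ and $0<\eta\le1/n$. By (9), $\Pi$ is an equilibrium for $c+\eta\chi e$, strict up to every $t_0<t_1$. Hence $c+\eta\chi e\in\mathscr G$.

It follows that $\mathscr A\setminus\mathscr G$ meets each line parallel to $\chi e$ in a discrete set. By Remark 1, it is negligible.

Now let $c$ have an equilibrium that depends on $x$ on a set of times of positive measure. Choose rationals $t_1<t_2$ such that this set has positive measure both before $t_1$ and after $t_2$. Lemma 6 and Lemma 3.2 show that $c$ belongs to one of the countably many sets $\mathscr A$.

*Step 2: equilibria that depend on time only.* Suppose that $\Pi=\Pi(s)$ is a non-constant equilibrium. The closed supports of the actions cover $[0,T]$, so there is a last time $\tau$ that belongs to two of them, say those of $u\ne v$. By connectedness, $\Pi$ equals a constant $u^*$ after $\tau$. If $\tau=T$, choose $u^*$ arbitrarily. Exchanging $u$ and $v$ if necessary, assume $u\neq u^*$.

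For a constant policy the coefficients are regular. Differentiating the first equation in (3) gives $p=V_x$ and $P=V_{xx}$. By (5), $\Delta(\tau,x;u,v)=-\Delta(\tau,x;v,u)$. Both actions are stable at $(\tau,x)$, so

$$
\Delta(\tau,\cdot\,;u,v)\equiv0\quad\text{for the constant policy }u^*.\tag{10}
$$

The same holds with $\tau=T$ if two different constant policies are equilibria.

Let $\mathscr B=\mathscr B(u,v,u^*)$ be the closed set of costs satisfying (10) for some $\tau$. Choose distinct points $x_1,\dots,x_N$ and smooth periodic functions with $\phi_j(x_i)=\delta_{ij}$. Add $\sum_j\alpha_j\phi_j(x)$ to $\ell$ for the action $u$ only. This leaves the fields of $u^*$ unchanged and adds $\alpha_j$ to $\Delta(\tau,x_j;u,v)$.

The new cost can therefore belong to $\mathscr B$ only if $\alpha$ lies on the curve

$$
\tau\mapsto-\big(\Delta(\tau,x_j;u,v)\big)_{j\le N}\in\mathbb R^N .
$$

This curve is Hölder continuous, with an exponent independent of the cost. For $N$ larger than the reciprocal of that exponent, its image is compact and null. So $\mathscr B$ is negligible, by Remark 1.

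*Step 3: conclusion.* Let $\mathscr N$ be the union of all the sets $\mathscr A\setminus\mathscr G$ and $\mathscr B$, for both classes of policies. If $c\notin\mathscr N$ has a non-constant equilibrium, then $c\in\mathscr G$. Otherwise all its equilibria are constant, and there is at most one. ∎

## 5. Existence of a continuum

We now give conditions under which alternative (c) occurs. The *terminal Hamiltonian* is

$$
\Phi_T(x,u)=a(T,x,u)h_{xx}+b(T,x,u)h_x+f\big(T,x,u,h,\sigma(T,x,u)h_x;T\big),\qquad h=h(x;T).
$$

**Definition 6 (Transversal cost).** A cost is *transversal* if, for each $x$, the function $\Phi_T(x,\cdot)$ has either one minimizer, or exactly two with different values of $\partial_x\Phi_T$. Points of the second kind are *switching points*.

A transversal cost has finitely many switching points $x_i\in\mathbb T$. Transversality is an open condition, and the $x_i$ move continuously with the cost. It is also a dense condition. Indeed, after adding almost any action-dependent constants to $\ell$, all pairwise ties are transversal by Sard's theorem, and no three actions tie.

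At a switching point $x_i$, let $u_-$ and $u_+$ be the minimizers to its left and right. Put

$$
\sigma_\pm=\sigma(T,x_i,u_\pm),\qquad a_\pm=\sigma_\pm^2/2,\qquad k_\pm=\partial_x\Phi_T(x_i,u_\pm),\qquad k=k_--k_+>0 .
$$

The local model is self-similar. Related explicit solutions of the $G$-heat equation appear in Hu (2012).

**Lemma 7.** *There is $\lambda\in\mathbb R$ with the following property. The bounded solution on $0\le r\le1$ of*

$$
\psi_r=a_\pm\psi_{yy}+k_\pm\quad\text{for }\pm(y-\lambda\sqrt r)>0,\qquad\psi(0,\cdot)=0,\tag{11}
$$

*satisfies $\psi_y=-\sqrt r\,\omega(y/\sqrt r)$ with $\omega>0$. Moreover, the function*

$$
S(\xi)=k\xi+(a_+-a_-)\omega(\xi)
$$

*is strictly increasing and vanishes at $\lambda$.*

*Proof.* Let $j(z)=\mathbf E[((\mathcal Z-z)^+)^2]$, with $\mathcal Z$ standard normal. Then $j>0$, and $-j'$ is positive, strictly decreasing and convex. For arbitrary $\lambda$, take $\psi=r\Psi(y/\sqrt r)$, where

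$$
\Psi(\xi)=k_\pm+C_\pm\,j(\pm\xi/\sigma_\pm)\qquad\text{for }\pm(\xi-\lambda)>0 .
$$

This solves (11) once $\Psi$ and $\Psi'$ are continuous at $\lambda$. These two conditions determine $C_\pm$, continuously in $\lambda$. Continuity of $\Psi'$ gives the constants opposite signs, and continuity of $\Psi$ then gives $C_+>0>C_-$.

Thus $\omega=-\Psi'$ is positive. It is increasing and convex to the left of $\lambda$, and decreasing and convex to the right. Let $\omega'_->0>\omega'_+$ be its one-sided derivatives at $\lambda$. Since $\psi_r=\Psi-\xi\Psi'/2$ is continuous, (11) gives $k=a_-\omega'_--a_+\omega'_+$.

To the right of $\lambda$, the derivative $S'$ therefore lies between $k$ and

$$
k+(a_+-a_-)\omega_+'=a_-(\omega'_--\omega'_+)>0.
$$

To the left, it lies between $k$ and $a_+(\omega'_--\omega'_+)>0$.

Finally, $\omega$ is bounded independently of $\lambda$, by Lemma 1.1. The continuous function $\lambda\mapsto k\lambda+(a_+-a_-)\omega(\lambda)$ thus has a zero. ∎

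Fix a transversal cost $c$ with at least one switching point, and let $\lambda_i$ be the number given by Lemma 7 at $x_i$. Let $c'$ be a nearby cost, with switching points $x_i'$. An *$(\varepsilon,\theta)$-wedge policy* for $c'$ is a policy with the following two properties on $[T-\varepsilon,T)$.

- In each wedge $\big|x-x_i'-\lambda_i\sqrt{T-s}\big|\le\theta\sqrt{T-s}$, it takes arbitrary values in the corresponding pair $\{u_-,u_+\}$.
- Between consecutive wedges, it equals the minimizer of the terminal Hamiltonian between the corresponding switching points.

**Theorem 2 (Short horizons).** *Let Assumptions 1 and 2 hold, and let $c$ be transversal with at least one switching point. There are $\varepsilon,\theta>0$ and a neighbourhood of $c$ such that, for every $c'$ in it, every $(\varepsilon,\theta)$-wedge policy is an equilibrium policy on $[T-\varepsilon,T]$. A continuum of these are step policies.*

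*Proof.* Put $t=T-\tau$ and $(\tilde V,\tilde p,\tilde P)=(V-h,\,p-h_x,\,P-h_{xx})$. Lemma 1.1 gives, on $[t,T]$,

$$
|\tilde V|+|\tilde p|+|\tilde P|\le C\tau,\qquad|\tilde V_x|+|\tilde p_x|\le C\sqrt\tau,\tag{12}
$$

uniformly over policies and nearby costs. Substituting in (3) and (4), we obtain

$$
\tilde V_s+a\tilde V_{xx}+\Phi_T(x,\Pi)=O(\sqrt\tau),\qquad\tilde p_s+a\tilde p_{xx}+(\partial_x\Phi_T)(x,\Pi)=O(\sqrt\tau),\tag{13}
$$

$$
\Delta(t,x;u,v)=\Phi_T(x,u)-\Phi_T(x,v)+\sigma_v\,\delta\sigma\,\tilde p_x+O(\tau+|\tilde V_x|).\tag{14}
$$

Suppose the first assertion is false. Then there are $c_n\to c$ and $(\varepsilon_n,\theta_n)$-wedge policies $\Pi_n$ for $c_n$, with $\varepsilon_n,\theta_n\to0$, such that $\Delta(T-\tau_n,y_n;u,v)<0$. Here $0<\tau_n\le\varepsilon_n$ and $v=\Pi_n(T-\tau_n,y_n)$. Passing to a subsequence, we may assume that $u\ne v$ are fixed and $y_n\to y_*$.

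The action $v$ minimizes $\Phi_T(y_*,\cdot)$. By (12) and (14), so does $u$. Thus $y_*$ is a switching point $x_i$, and $\{u,v\}=\{u_-,u_+\}$.

Let $x_i^n$ be the corresponding switching point of $c_n$, and put $\xi_n=(y_n-x_i^n)/\sqrt{\tau_n}$. If $|\xi_n|\to\infty$, then (14) gives $\Delta\ge\sqrt{\tau_n}\,(k|\xi_n|/2-C)>0$ for large $n$. We may therefore assume that $\xi_n\to\xi$. We have $\xi\ge\lambda_i$ if $v=u_+$, and $\xi\le\lambda_i$ if $v=u_-$.

Change variables by $s=T-\tau_nr$ and $x=x_i^n+\sqrt{\tau_n}\,y$, and apply Lemma 1.4 to (13). The functions $\tau_n^{-1}\tilde p$ converge to $\psi$. The functions $\tau_n^{-1}\tilde V$ converge to $r\Phi_*$, where $\Phi_*=\min_u\Phi_T(x_i,u)$. Their $y$-derivatives converge too. Hence, at $(T-\tau_n,y_n)$,

$$
\tau_n^{-1/2}\tilde p_x\to-\omega(\xi),\qquad\tau_n^{-1/2}\tilde V_x\to0 .
$$

Since $\sigma_v\delta\sigma=\delta a-\frac12(\delta\sigma)^2$, formula (14) gives

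$$
\tau_n^{-1/2}\Delta(T-\tau_n,y_n;u,v)\longrightarrow|S(\xi)|+\tfrac12\omega(\xi)(\sigma_+-\sigma_-)^2>0,
$$

a contradiction.

For the last assertion, choose inside each wedge a threshold that is piecewise constant in time, with jump times accumulating only at $T$. There is a continuum of such choices. ∎

**Theorem 3 (Arbitrary horizons).** *Let Assumptions 1 and 2 hold. Suppose that $g$ and $c$ do not depend on the initial time $t$, and that $c$ is transversal with at least one switching point.*

1. *Every cost in some neighbourhood of $c$ in $\mathscr C$ has a continuum of step equilibrium policies on $[0,T]$.*
2. *The cost $c$ has a continuum of step equilibrium policies that are strictly suboptimal from every initial pair $(0,x)$.*

*Proof.* The Bellman equation

$$
V_s+\min_u\{aV_{xx}+bV_x+f(s,x,u,V,\sigma V_x)\}=0,\qquad V(T)=h,
$$

has a classical solution with Hölder continuous $V_{xx}$ (Krylov, 1987, Chap. 6). By Itô's formula and comparison of BSDEs, it is the value function. Let $\Pi$ be a Borel minimizer. Then $V$ is also the first field of $\Pi$.

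*Step 1: a positive gap propagates backwards.* Fix $t<s_1\le T$. Let $z$ solve $L_2z=0$ before $s_1$, with a smooth periodic value $\phi$ at $s_1$. Suppose that, for some $\alpha>0$,

$$
V(s_1,x+\xi)\le\big[V+p\xi+\tfrac12(P-z)\xi^2\big](s_1,x)+C|\xi|^{2+\alpha}.\tag{15}
$$

Apply the control $\bar u$ generated from $(t,x)$ to the initial state $x+\xi_0$, with terminal cost $V(s_1,\cdot)$. The resulting cost is at least $V(t,x+\xi_0)$. Formula (A.3) of the Appendix, with $\varepsilon=0$ and $P-z$ in place of $P$, yields

$$
V(t,x+\xi_0)\le\big[V+p\xi_0+\tfrac12(P-z)\xi_0^2\big](t,x)+o(\xi_0^2).
$$

Condition (15) holds for $s_1=T$ and $\phi=0$. Hence $p=V_x$ and $D\ge0$ everywhere. Consequently, (15) holds for any $s_1$ and any smooth $\phi\le D(s_1,\cdot)$, and then $D\ge z$ before $s_1$. By Lemma 1.3, if $D(s_1,\cdot)\not\equiv0$, then $D>0$ at all earlier times.

*Step 2: behaviour near $T$.* Since $\tilde V_x=\tilde p$, estimate (12) gives, at time $T-\tau$,

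$$
\Phi(\cdot,u)=\Phi_T(\cdot,u)+a_u\tilde V_{xx}+O(\tau),\qquad\tilde V_s=-\min_u\Phi(\cdot,u).
$$

At a switching point $x_i$, put

$$
w^\tau(r,y)=\tau^{-3/2}\big[\tilde V(T-\tau r,x_i+\sqrt\tau y)-\tau r\Phi_*\big].
$$

Lemma 1.1, applied to the rescaled second equation in (13), bounds $w^\tau_y$ and $w_{yy}^\tau$ in a Hölder norm. Every limit point $w$ as $\tau\to0$ therefore has bounded $w_{yy}$ and solves

$$
w_r=\min_\pm\,(a_\pm w_{yy}+k_\pm y),\qquad w(0,\cdot)=0.\tag{16}
$$

Such a solution is unique, because the difference of two is bounded and solves a homogeneous equation as in Lemma 1.

By Lemma 7, the minimum of $a_\pm\psi_y+k_\pm y$ is attained by the sign of $y-\lambda_i\sqrt r$. By (11), the $y$-derivative of this minimum is $\psi_r$. Its integral in $r$ thus has $y$-derivative $\psi$ and solves (16). We conclude that

$$
\tau^{-1/2}\tilde V_{xx}(T-\tau,x_i+\sqrt\tau\xi)\to-\omega(\xi)\quad\text{locally uniformly in }\xi .
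$$

This has two consequences. First, $D(T-\tau,x_i)=\sqrt\tau(\omega(0)+o(1))>0$. By Step 1, $D>0$ on $[0,T)\times\mathbb T$.

Second, $\Phi(u_-)-\Phi(u_+)=\sqrt\tau(S(\xi)+o(1))$ for bounded $\xi$. At distances from the switching points larger than a fixed multiple of $\sqrt\tau$, estimate (12) shows that $\Phi$ and $\Phi_T$ have the same minimizer. Take $\varepsilon,\theta$ from Theorem 2. After decreasing $\varepsilon$, the policy $\Pi$ is an $(\varepsilon,\theta/2)$-wedge policy and is not constant before $t_0=T-\varepsilon$.

*Step 3: conclusion.* By (5) and the positivity of $D$, there is $m>0$ such that $\Delta(t,x;u,v)\ge m$ whenever $t\le t_0$, $u\neq v$, and $v$ minimizes $\Phi(t,x,\cdot)$. So $\Pi$ is strict up to $t_0$.

Fix a small $\varepsilon'>0$. On $[t_0,T-\varepsilon')$, replace $\Pi$ by a fine grid approximation as in Lemma 5. It obeys the constraints of an $(\varepsilon,\theta)$-wedge policy for every $c'$ close enough to $c$. On $[T-\varepsilon',T)$, use any step wedge policy for $c'$. Before $t_0$, use the continuum of compatible step functions from Lemma 5.2. The resulting policies are as close to $\Pi$ as we wish. Theorem 2 and Lemma 5.1 show that they are equilibria for $c'$, which proves 1.

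For 2, take $v=u_+$ at some switching point. Let $M_v\subset[0,t_0]\times\mathbb T$ be the closed set on which $v$ minimizes $\Phi$. For small $\varepsilon$ it is neither empty nor the whole space, and $M_v\subset O_v$. By connectedness, $O_v\setminus M_v$ contains a small closed rectangle. Fine grid approximations of $\Pi$ do not use $v$ there.

Assigning $v$ on any subrectangle preserves compatibility, so we obtain a continuum of step equilibria for $c$. Let $\Pi'$ be one of them, with first field $V'$. Then $V'-V$ solves a linear equation with source $\Phi(\cdot,\Pi')-\min_u\Phi\ge0$, and this source is positive on the subrectangle. Lemma 1.3 gives $V'(0,\cdot)>V(0,\cdot)$. ∎

**Remark 4.** In the time-consistent case, Proposition 1 says that an equilibrium policy generates a solution of the maximum principle of Peng and Hu from *every* initial pair. By Theorem 3, even this property does not imply optimality.

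## 6. Application to non-exponential discounting

Let $b=0$ and $g=0$, and let $\sigma=\sigma(u)$ be continuous, positive and non-constant on an arbitrary compact set $U$. Policies need not be periodic in this section.

A *discount function* is a smooth map $\hslash:[0,T]\to(0,\infty)$ with $\hslash(0)=1$, extended smoothly to negative arguments. For smooth periodic $\ell_0,h_0$, consider

$$
J(u(\cdot);t,x)=\mathbf E\Big[\int_t^T\hslash(s-t)\,\ell_0(s,X(s),u(s))\,ds+\hslash(T-t)\,h_0(X(T))\Big].\tag{17}
$$

**Theorem 4.** *In this model, the following two conditions are equivalent.*

1. *The discount function is exponential.*
2. *For all smooth periodic $\ell_0,h_0$, problem (17) has an equilibrium policy, not necessarily strongly solvable.*

*If $U$ is finite and $\hslash$ is not exponential, some cost (17) has a whole neighbourhood in $\mathscr C$ in which no equilibrium policy exists.*

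*Proof.* Under 1, a Borel minimizer in the discounted Bellman equation is optimal from every initial pair. It is therefore an equilibrium policy. Now suppose that $\hslash$ is not exponential.

*Step 1: two selves who disagree.* There are $0<t_0<t_1<T$ such that $\hslash(\cdot-t_0)$ and $\hslash(\cdot-t_1)$ are linearly independent on $(t_1,T)$. Otherwise we would always have $\hslash(s-t_0)=\hslash(t_1-t_0)\hslash(s-t_1)$, and $\hslash$ would be exponential.

Let $\sigma_0=\min\sigma$, $\sigma_1=\max\sigma$ and $a_j=\sigma_j^2/2$. By linear independence, there is $\rho\in C_c^\infty(t_1,T)$ such that

$$
A(t)=\int_{t_1}^T\hslash(s-t)\rho(s)e^{-a_0(s-t_1)}\,ds\quad\text{satisfies}\quad A(t_1)=1,\quad A(t_0)=-1 .
$$

Take $h_0=0$ and

$$
\ell_0(s,x,u)=\rho(s)\cos x+B\,(\sigma(u)-\sigma_0)(\sigma_1-\sigma(u))+\zeta(s)\,\sigma(u).
$$

The constant $B$ and the function $\zeta$ do not enter the equations for $p$ and $P$. These fields and their $x$-derivatives therefore have bounds and moduli of continuity independent of $B$, $\zeta$ and the policy.

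Choose $2B\ge\sup|P|+1$. Then (4) is a strictly concave quadratic in $\sigma_u$ that vanishes at $\sigma_v$. Hence a stable action has volatility $\sigma_0$ or $\sigma_1$. Next choose $M$ so large that only $\sigma_0$ can be stable where $\zeta=M$, and only $\sigma_1$ where $\zeta=-M$.

For small $\varepsilon,\varepsilon'$, to be fixed in this order, let $\zeta$ be smooth with

$$
\zeta=\begin{cases}
M&\text{on }[t_0,t_1-\varepsilon]\cup[t_1,T],\\
0&\text{on }[t_1-\varepsilon+\varepsilon^2,\ t_1-\varepsilon^2],\\
-M&\text{on }[0,t_0-\varepsilon'].
\end{cases}
$$

*Step 2: the gap becomes negative.* Suppose that $\Pi$ is an equilibrium policy. Its volatility is $\sigma_0$ after $t_1$. Thus, for $t\le s\le t_1$,

$$
p(s,x;t)=A(t)\hat p(s,x),\qquad P(s,x;t)=A(t)\hat P(s,x).
$$

Here $\hat p$ and $\hat P$ solve $z_s+a(\Pi)z_{xx}=0$, with values $-\sin x$ and $-\cos x$ at time $t_1$.

For $t\in[t_1-\varepsilon,t_1]$, Lemma 1.1 gives $p_x=-\cos x+O(\sqrt\varepsilon)$ and $D=O(\sqrt\varepsilon)$. Where $\zeta=0$, stability and (5) imply, almost everywhere,

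$$
a(\Pi)\cos x=\mu(x)+O(\sqrt\varepsilon),\qquad\mu(x)=\max(a_0\cos x,\,a_1\cos x).
$$

By Itô's formula,

$$
\hat P(t_1-\varepsilon,x)=-\cos x+\mathbf E\int_{t_1-\varepsilon}^{t_1}a(\Pi)\cos\bar X\,ds=-\cos x+\varepsilon\mu(x)+O(\varepsilon^{3/2}).
$$

The errors are uniform in $x$, $\Pi$ and $\varepsilon'$. The mean of $\mu$ over a period is $\bar\mu=(a_1-a_0)/\pi>0$.

On $[t_0,t_1-\varepsilon]$ the volatility is constant. Hence $\hat P(t_0,\cdot)$ is within $O(\varepsilon^{3/2})$ of a periodic function with mean $\varepsilon\bar\mu$. On the other hand, the averages of $\hat p_x(t_0,\cdot)$ over long intervals tend to zero, since $\hat p$ is bounded.

Fix $\varepsilon$ small. Since $A(t_0)=-1$, there is $x_0$ with $D(t_0,x_0)\le-\varepsilon\bar\mu/2$. The modulus of continuity of $D$ is uniform, so we can fix $\varepsilon'$, independently of $\Pi$, such that

$$
D(t,x_0)\le-\varepsilon\bar\mu/4\qquad\text{for }t\in[t_0-\varepsilon',t_0].\tag{18}
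$$

*Step 3: a forced switch is impossible.* For $j=0,1$, let $I_j$ be the set of $t\in[t_0-\varepsilon',t_0]$ such that the volatility $\sigma_j$ is stable at $(t,x_0)$. These sets are closed, and they cover the interval by Remark 3. Moreover, $t_0\in I_0$ and $t_0-\varepsilon'\in I_1$. They therefore have a common point $t$. Adding the two stability inequalities in (5) gives

$$
D(t,x_0)(\sigma_1-\sigma_0)^2\ge0,
$$

contrary to (18).

*Step 4: robustness.* Let $U$ be finite and $\eta>0$. By Lemma 3.1, an equilibrium for a sufficiently close cost satisfies $\Delta(\cdot\,;u,\Pi)\ge-\eta$ a.e. for the cost just constructed.

Repeat the proof with this weaker notion of stability. The exclusions in Step 1 hold with a positive margin, because $U$ is finite and $M$ is large. Step 2 is unchanged if $\eta\le\sqrt\varepsilon$. Step 3 gives $D(t,x_0)(\sigma_1-\sigma_0)^2\ge-2\eta$, which contradicts (18) for small $\eta$. ∎

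**Corollary 1.** *In this model, suppose also that Assumption 2 holds.*

1. *Each of the alternatives (a), (b), (c) of Theorem 1 holds on a nonempty open subset of $\mathscr C$.*
2. *Let $\hslash(\tau)=1/(1+K\tau)$. If $(\ell_0,h_0)$ is transversal with a switching point, then (17) has a continuum of step equilibrium policies for all sufficiently small $K\ge0$. For each $K>0$, some other choice of $(\ell_0,h_0)$ has no equilibrium policy.*

*Proof.* Alternative (a) is Theorem 4. For (b), take $h=0$ and $\ell=\mathbf 1_{\{u\ne u_0\}}$. For all nearby costs and all policies, $u_0$ is the only stable action.

For (c), take $h=\cos x$ and let $\ell$ consist of small action-dependent constants that make the cost transversal. The terminal minimizers at $x=0$ and $x=\pi$ differ, so Theorem 3 applies.

Statement 2 follows from Theorems 3 and 4, since the discounted cost tends to $(\ell_0,h_0)$ in $\mathscr C$ as $K\to0$. ∎

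## 7. Conclusions

For a scalar periodic problem with finitely many distinct volatility levels, the second-order maximum principle generically never singles out a non-constant periodic policy. Both non-existence and a continuum of equilibria occur on open sets of costs. A rule for selecting among equilibria is therefore needed even for time-consistent problems. Under non-exponential discounting, there may be no equilibrium policy to select.

Three questions remain open.

- The gradient estimates of Lemma 1 are one-dimensional. We do not know whether Theorem 1 holds for a multidimensional state.
- Theorem 1 is generic among all costs that depend on the initial time. It makes no claim within the smaller class (17) for a fixed discount function.
- Theorem 4 rules out feedback policies. It does not rule out history-dependent open-loop equilibria.

## Appendix A. A proof of Lemma 4

The computation follows Peng (1990) and Hu (2017). It is shorter here because the adjoint processes and their martingale integrands are bounded. We also allow a displacement of the initial state, as needed in Theorem 3.

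Let $X$ start from $x+\xi_0$ and use the control $\bar u^\varepsilon$, where $\varepsilon\ge0$. Put $E=[t,t+\varepsilon]$ and $\xi=X-\bar X$, and write $d\xi=\hat b\,ds+\hat\sigma\,dW$. The Burkholder–Davis–Gundy and Gronwall inequalities give, for $m\ge2$,

$$
\mathbf E\sup|\xi|^m\le C_m\big(|\xi_0|+\sqrt\varepsilon\big)^m.\tag{A.1}
$$

Evaluate the fields at $(s,\bar X(s);t)$, and set $\bar Z=\sigma V_x$, $q=\sigma p_x$ and $Q=\sigma P_x$. By Itô's formula and (3),

$$
dV=-f\,ds+\bar Z\,dW,\qquad dp=-G_1\,ds+q\,dW,\qquad dP=-G_2\,ds+Q\,dW,
$$

where

$$
\begin{aligned}
G_1={}&(b_x+\sigma_xf_z+f_y)p+(\sigma_x+f_z)q+f_x,\\
G_2={}&(2b_x+\sigma_x^2+2\sigma_xf_z+f_y)P+(2\sigma_x+f_z)Q\\
&+b_{xx}p+\sigma_{xx}(f_zp+q)+\mathbf w\,\mathrm D^2f\,\mathbf w^{\mathsf T}.
\end{aligned}
$$

In particular, $J(\bar u;t,x)=V(t,x;t)$. The process $\hat Y=V+p\xi+\frac12P\xi^2$ satisfies $d\hat Y=\hat\mu\,ds+\hat Z\,dW$, with

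$$
\begin{aligned}
\hat\mu&=-f-G_1\xi-\tfrac12G_2\xi^2+(p+P\xi)\hat b+(q+Q\xi)\hat\sigma+\tfrac12P\hat\sigma^2,\\
\hat Z&=\bar Z+q\xi+\tfrac12Q\xi^2+(p+P\xi)\hat\sigma .
\end{aligned}
$$

Let $\delta\mathcal H(s)$ be the expression (4) at $(s,\bar X(s);u(s),\bar u(s))$, computed with the fields and the function $f$ of the initial time $t$. We claim that

$$
\hat\mu+f(s,X,\bar u^\varepsilon,\hat Y,\hat Z;t)=\delta\mathcal H\,\mathbf 1_E+R,\qquad|R|\le C\big(|\xi|^3+|\xi|\mathbf 1_E\big).\tag{A.2}
$$

For $|\xi|>1$, every term is $O(\xi^2)$, so the claim holds. Suppose that $|\xi|\le1$.

Outside $E$, we have $\hat b=b_x\xi+\frac12b_{xx}\xi^2+O(|\xi|^3)$, and similarly for $\hat\sigma$. Thus

$$
\hat Z=\bar Z+(q+\sigma_xp)\xi+\tfrac12(Q+2\sigma_xP+\sigma_{xx}p)\xi^2+O(|\xi|^3).
$$

Expand the left side of (A.2) in $\xi$. The constant terms cancel, and the terms of orders one and two cancel by the formulas for $G_1$ and $G_2$.

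On $E$, we have $\hat b=\delta b+O(|\xi|)$, $\hat\sigma=\delta\sigma+O(|\xi|)$ and $\hat Z=\bar Z+p\,\delta\sigma+O(|\xi|)$. The left side of (A.2) is then $\delta\mathcal H+O(|\xi|)$. This proves the claim.

Let $(Y,Z)$ solve the backward equation in (1) along $X$ on $[t,s_1]$, with any square-integrable terminal value. Linearizing $f$ between $(Y,Z)$ and $(\hat Y,\hat Z)$ gives

$$
Y(t)-\hat Y(t)=\mathbf E\Big[\kappa(s_1)\big(Y-\hat Y\big)(s_1)+\int_t^{s_1}\kappa\,(\delta\mathcal H\,\mathbf 1_E+R)\,ds\Big].\tag{A.3}
$$

Here $\kappa>0$ solves a linear stochastic equation with bounded coefficients and $\kappa(t)=1$. The derivation used the differential equation for $P$ and the boundedness of $P$ and $P_x$, but not the terminal value of $P$.

Finally, take $\xi_0=0$ and $s_1=T$. Then $|(Y-\hat Y)(T)|\le C|\xi(T)|^3$. By (A.1), this term and $R$ contribute $O(\varepsilon^{3/2})$ to (A.3). On $E$, we have $\mathbf E|\kappa-1|=O(\sqrt\varepsilon)$. By Lemma 3.1, the bounded process $\delta\mathcal H(s)$ differs there from $\Delta(s,\bar X(s);u(s),\bar u(s))$ by $O(\varepsilon)$. Lemma 4 follows. ∎
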